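\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand\SCTL{\textsf{SCTL}}
\newcommand\SCTLp{\textsf{SCTL}$^{+}$}
\newcommand\CTL{\textsf{CTL}}
\newcommand\CTLP{CTL$_P$}
\newcommand\Next{\mathsf{Next}}
\newcommand\cl{\mathrm{cl}}
\newcommand\rk{\mathrm{rk}}
\newcommand\ARone{$\mathbf{AR}$-$\mathsf{R_1}$}
\newcommand\ARtwo{$\mathbf{AR}$-$\mathsf{R_2}$}
\newcommand\EGR{$\mathbf{EG}$-$\mathsf{R}$}

\begin{document}

\title{\SCTL{} with Cut: The Trade-off between Lemma Size and Certificate Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{\SCTL{} with Cut}
\institute{}
\maketitle

\begin{abstract}
A certifying model checker needs at least the time to write down its
certificates. This paper studies how short the certificates of the
sequent calculus \SCTL{} of Jiang, Liu, Dowek and Ji become when
subproofs are shared and cut, weakening and the usual propositional
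rules are added. Size is the number of sequents, and $r$ bounds the
number of modal formulae combined in a cut formula.
First, on $n$-state models of bounded out-degree, any fixed \CTL{}
formula has a proof of size $O(n+n^2/r^2)$ whenever it holds, and one
fixed formula needs $\Omega(n+n^2/r^2)$ on expanders. Linear size can
therefore be guaranteed exactly when $r=\Omega(\sqrt n)$. For polyadic
formulae with $d$ state parameters, both bounds are multiplied by $n^d$.
Second, for every model of out-degree $n^{o(1)}$ whose states are all
reachable, the smallest proof of a true atomic invariant has size
$n+Q/r^2$ up to a factor $n^{o(1)}$. Here $Q$ is the largest sum of
squared bramble numbers of disjoint sets of states.
Third, without sharing, a proof of an invariant has at least $2^{k-2}$
sequents whatever its cuts, where $k$ is the bramble number of the
reachable states.
\end{abstract}

\section{Introduction}

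Deciding a temporal property and certifying it are different tasks. A
decision procedure may mark a state as visited and never return to it.
A certificate can do the same only if the rules of its proof system
allow this.

The calculus \SCTL{} of Jiang, Liu, Dowek and Ji \cite{JLDJ} certifies
properties of a finite Kripke model that are written in \CTLP{}, an
extension of \CTL{} with polyadic predicates. To prove a co-inductive
property, it records in the context the states met on the current
branch, and closes the branch by a \emph{merge} rule when one of them
recurs. The authors state a linear time bound for their proof search,
which keeps a global memory of visited states. The calculus has no such
memory. Its proofs are trees, and it has no cut, no structural rules and
no left rules.

This paper asks whether restoring these features gives certificates of
linear size. We call the extended calculus \SCTLp{}. The answer depends
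on the \emph{breadth} $r$ of a proof, which bounds the number of modal
formulae that a cut formula combines by $\wedge$ and $\vee$. The lemma
``the invariant holds from state $s$'' has breadth $1$.

The first contribution is the worst-case size, up to a constant factor
(Theorem~\ref{thm:worst}). For fixed \CTL{} formulae on $n$-state models
of bounded out-degree, it is
\[
\Theta(n+n^2/r^2).
\]
Lemmas of bounded breadth thus bring certificates down to quadratic size
and no further. Breadth of order $\sqrt n$ is necessary and sufficient
for linear size. When modal subformulae may have $d$ state parameters,
the worst case is $\Theta(n^d(n+n^2/r^2))$.

The second contribution is a bound for each individual model
(Theorem~\ref{thm:every}). It uses the bramble number, which agrees with
directed treewidth plus one up to a constant factor. Let $Q$ be the
largest sum of squared bramble numbers of disjoint sets of states. If all
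states are reachable and the out-degree is $n^{o(1)}$, then the smallest
proof of a true invariant $AG\,P$ has size $n+Q/r^2$, up to a factor
$n^{o(1)}$.

The third contribution shows that cut cannot replace sharing
(Theorem~\ref{thm:tree}). If the reachable states have bramble number
$k$, every tree-like proof of an invariant has at least $2^{k-2}$
sequents, whatever its breadth.

Closing a branch at an ancestor goes back to the local model checkers of
Stirling and Walker \cite{SW} and Winskel \cite{Winskel}. The repetition
this causes is well known, and Mader \cite{Mader} proposed to reduce it
by reusing subtableaux. The closest lower bounds we know concern
Gaussian elimination orders \cite{LRT} and reducible flow graphs
\cite{CFT}. We know of no earlier superlinear lower bound for a calculus
of this kind with both cut and sharing.

The idea of the quadratic bound is as follows. An adversary walks from
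the root of a proof towards its leaves, while keeping a way open to a
bramble of order $k$. To stop it, the context must reach a \emph{level}
close to $k$, and one inference raises the level by at most $r$. If few
sequents had a level in some intermediate interval of length $r$, the
adversary could avoid all the states on their right-hand sides and would
never cross that interval. So each of $\Omega(k/r)$ disjoint intervals
contains $\Omega(k/r)$ sequents.

Section~\ref{sec:calculus} defines \SCTLp{}. Sections~\ref{sec:lower}
and~\ref{sec:upper} prove the lower and upper estimates, and
Section~\ref{sec:size} combines them and compares them with earlier work.
Section~\ref{sec:tree} treats tree-like proofs.
Appendix~\ref{app:sound} proves that \SCTLp{} is sound.

\section{\SCTLp{}}\label{sec:calculus}

Throughout, $\mathcal M$ is a Kripke model with a set $S$ of $n\ge2$
states, $m$ transitions, and out-degree at most $\Delta$. Each state $s$
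has a non-empty set $\Next(s)$ of successors, and \emph{every state is
reachable from a fixed state $s_0$}. For $U\subseteq S$ we put
$\Next(U)=\bigcup_{u\in U}\Next(u)$ and $m(U)=\sum_{u\in U}|\Next(u)|$.

The formulae of \CTLP{} are built from $\top$, $\bot$ and literals
$P(t_1,\dots,t_p)$, $\neg P(t_1,\dots,t_p)$ by $\wedge$, $\vee$ and the
\emph{modal} constructions
\[
\begin{gathered}
AX_x(\phi)(t),\quad EX_x(\phi)(t),\quad AF_x(\phi)(t),\quad EG_x(\phi)(t),\\
AR_{x,y}(\phi_1,\phi_2)(t),\quad EU_{x,y}(\phi_1,\phi_2)(t).
\end{gathered}
\]
Terms are variables or states. A modality has its usual \CTL{} meaning
at the state $t$, and its bound variable names the state at which the
corresponding body is evaluated. We write $\phi[s]$ for the body $\phi$
with $s$ substituted for that variable, and identify formulae up to
renaming of bound variables. The \emph{invariant} $AG_y(\phi)(t)$ is
$AR_{x,y}(\bot,\phi)(t)$.

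A sequent $\Gamma\vdash\psi$ consists of a finite set $\Gamma$ of closed
formulae, its \emph{context}, and one closed formula $\psi$. In \SCTL{},
contexts occur only in the first three rules of Figure~\ref{fig:rules}
and in the two merge rules. The latter are the instances of \textsf{ax}
in which $\psi$ is an $AR$ or $EG$ formula. All other rules of \SCTL{}
have empty contexts:
\begin{itemize}
\item $\top$ and the valid literals are axioms, and $\wedge$ and $\vee$
have their right rules;
\item $AX_x(\phi)(s)$ follows from $\phi[s']$ for all successors $s'$,
and $EX_x(\phi)(s)$ from $\phi[s']$ for one of them;
\item $AF_x(\phi)(s)$ follows from $\phi[s]$, or from $AF_x(\phi)(s')$
for all successors $s'$;
\item $EU_{x,y}(\phi_1,\phi_2)(s)$ follows from $\phi_2[s]$, or from
$\phi_1[s]$ and $EU_{x,y}(\phi_1,\phi_2)(s')$ for one successor $s'$.
\end{itemize}
The calculus \SCTLp{} has all the rules of \SCTL{} and all those of
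Figure~\ref{fig:rules}. The rules for the modalities are unchanged.

\begin{figure}[t]
\small
\[
\frac{\vdash\phi_2[s]\qquad \Gamma,R(s)\vdash R(s')\ \text{ for all }s'\in\Next(s)}
     {\Gamma\vdash R(s)}\ \text{\ARone}
\]
\[
\frac{\vdash\phi_1[s]\quad\vdash\phi_2[s]}{\Gamma\vdash R(s)}\ \text{\ARtwo}
\qquad
\frac{\vdash\phi[s]\quad\Gamma,E(s)\vdash E(s')}{\Gamma\vdash E(s)}\ \text{\EGR},\ s'\in\Next(s)
\]
\hrule
\[
\frac{}{\Gamma,\psi\vdash\psi}\ \textsf{ax}
\qquad
\frac{\Gamma\vdash\psi}{\Gamma,\Gamma'\vdash\psi}\ \textsf{weak}
\qquad
\frac{\Gamma\vdash\theta\quad\Gamma,\theta\vdash\psi}{\Gamma\vdash\psi}\ \textsf{cut}
\]
\[
\frac{}{\Gamma,\bot\vdash\psi}\ \bot\textsf{-L}
\qquad
\frac{\Gamma,\theta_1,\theta_2\vdash\psi}{\Gamma,\theta_1\wedge\theta_2\vdash\psi}\ {\wedge}\textsf{-L}
\qquad
\frac{\Gamma,\theta_1\vdash\psi\quad\Gamma,\theta_2\vdash\psi}{\Gamma,\theta_1\vee\theta_2\vdash\psi}\ {\vee}\textsf{-L}
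\]
\[
\frac{\Gamma\vdash\theta_1\quad\Gamma\vdash\theta_2}{\Gamma\vdash\theta_1\wedge\theta_2}\ {\wedge}\textsf{-R}
\qquad
\frac{\Gamma\vdash\theta_i}{\Gamma\vdash\theta_1\vee\theta_2}\ {\vee}\textsf{-R}_i
\]
\caption{Co-inductive rules of \SCTL{} (top) and added rules (bottom).
Here $R(s)=AR_{x,y}(\phi_1,\phi_2)(s)$ and $E(s)=EG_x(\phi)(s)$.}
\label{fig:rules}
\end{figure}

\begin{definition}[Proof and size]
A proof $\pi$ is a finite directed acyclic graph of inferences. It has
one root, whose context is empty, and every other node is a premise of
at least one node. Its size $|\pi|$ is the number of nodes. It is
tree-like if no node is used twice as a premise.
\end{definition}

When we speak of the sequents of a proof, we mean its nodes.

\begin{definition}[Breadth]
The components of a formula are its modal subformulae that occur outside
the scope of any modality. A proof has breadth $r$, for an integer
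$r\ge1$, if every cut formula has at most $r$ components. It is
conjunctive if no cut formula contains $\vee$ outside the scope of a
modality.
\end{definition}

In passing from a conclusion to a premise, a context can gain only a cut
formula, one modal formula, or conjuncts or a disjunct of one of its
members. Hence, in a proof of breadth $r$, every formula in a context
has at most $r$ components. In a conjunctive proof, no such formula
contains $\vee$ outside the scope of a modality.

\begin{theorem}[Soundness and completeness]\label{thm:sound}
For closed $\phi$, the sequent $\vdash\phi$ has an \SCTLp{} proof if and
only if $\mathcal M\models\phi$.
\end{theorem}
\begin{proof}
Completeness is inherited from \SCTL{} \cite[Theorem~1]{JLDJ}. Soundness
is proved in Appendix~\ref{app:sound}. \qed
\end{proof}

\begin{example}\label{ex:gauss}
Let $P$ hold everywhere, let $A(s)=AG_x(P(x))(s)$, and list the states as
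$v_1,\dots,v_n$. Put $\Gamma_i=\{A(v_1),\dots,A(v_i)\}$. All sequents
$\Gamma_n\vdash A(v)$ are axioms. From the sequents $\Gamma_i\vdash A(v)$,
$v\in S$, the rule \ARone{} gives $\Gamma_{i-1}\vdash A(v_i)$. Then $n$
cuts give all the sequents $\Gamma_{i-1}\vdash A(v)$. So $\vdash A(s_0)$
has a proof of breadth $1$ and size $O(n^2)$.
\end{example}

We call a non-empty set of states \emph{strongly connected} if it induces
a strongly connected subgraph of the transition graph. This includes
singletons.

\begin{definition}[Bramble]
A bramble in $U\subseteq S$ is a family of strongly connected subsets of
$U$ such that the union of any two is strongly connected. Its order is
the least size of a set that meets all its members. The bramble number
$b(U)$ is the largest order of a bramble in $U$. We put
\[
Q(U)=\max\Big\{\sum_i b(U_i)^2 \;:\; U_1,U_2,\ldots\subseteq U
\text{ non-empty and pairwise disjoint}\Big\},
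\]
and $Q=Q(S)$.
\end{definition}

For a symmetric transition relation, $b(S)$ is the treewidth plus one
\cite{ST}. In general it is within a constant factor of the directed
treewidth plus one \cite{Reed,JRST}. Our theorems use only the
definition and the following observation.

\begin{remark}\label{rem:sep}
The strongly connected subsets of $U$ with more than $|U|/2$ states
intersect pairwise, so they form a bramble. Hence one can remove at most
$b(U)$ states from $U$ so that every remaining strong component has at
most $|U|/2$ states.
\end{remark}

\section{Lower bounds}\label{sec:lower}

In this section $A(s)=AG_x(\chi)(s)$, where $\chi$ has no free variable
other than $x$. We fix a proof $\pi$ of breadth $r$ that contains the
sequent $\vdash A(s_0)$, not necessarily at its root.

An \emph{unfolding at $s$} is a node $\Gamma\vdash A(s)$ inferred by
\ARone. The \emph{support} of a formula is the set of states $s$ such
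that $A(s)$ is one of its components. A sequent is \emph{short} if its
right-hand side has at most $r$ components. The \emph{load} $w(s)$ is
the number of short sequents of $\pi$ whose right-hand side has $s$ in
its support. We write $w(U)=\sum_{s\in U}w(s)$, so that
\begin{equation}\label{eq:load}
w(S)\le r\,|\pi|.
\end{equation}
We shall prove the following.

\begin{proposition}[Load of a bramble]\label{prop:load}
Let $U\subseteq S$ be non-empty and let $k=b(U)$.
\begin{enumerate}
\item[(a)] If $\pi$ is conjunctive, or contains $\vdash A(s)$ for every
state $s$, then $r\,w(U)\ge\lfloor k^2/4\rfloor$.
\item[(b)] In all cases, $r\,w(U)\ge k^2/(32(1+\ln k))$.
\end{enumerate}
\end{proposition}

\subsection{Refuted sequents}

\begin{definition}[Refutation]
A set $C\subseteq S$ gives truth values to closed formulae as follows.
The formula $A(s)$ is true if and only if $s\in C$. Every other modal
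formula is true. Literals, $\top$ and $\bot$ have their values in
$\mathcal M$, and $\wedge$ and $\vee$ are Boolean. The set $C$ refutes
$\Gamma\vdash\psi$ if all of $\Gamma$ is true and $\psi$ is false
under~$C$.
\end{definition}

The value of a formula is monotone in $C$, and depends only on the
intersection of $C$ with its support.

\begin{lemma}\label{lem:local}
(a) If $C$ refutes a node that is not an unfolding, then $C$ refutes one
of its premises. This premise is short if the node is short.
(b) The set $S$ refutes no sequent of $\pi$.
\end{lemma}
\begin{proof}
(a) Instances of \textsf{ax} and $\bot$\textsf{-L} are never refuted.
Neither is a sequent whose right-hand side is $\top$, a valid literal, or
a modal formula not of the form $A(s)$. The rules \textsf{weak},
\textsf{cut} and those for $\wedge$ and $\vee$ are sound for Boolean
valuations. The right-hand side of any of their premises is the cut
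formula, or the right-hand side of the conclusion, or a conjunct or
disjunct of the latter. The remaining case is \ARtwo{} applied to $A(s)$.
It has the premise $\vdash\bot$, which is short and refuted.

(b) The set $S$ refutes no unfolding, so by (a) it refutes nothing. \qed
\end{proof}

\begin{lemma}[Following a path]\label{lem:path}
Let $D\subseteq S$ and let $v_0,\dots,v_h$ be a path of distinct states,
with $v_0,\dots,v_{h-1}\in D$ and $v_h\notin D$. Suppose that $\pi$
contains a sequent $\Gamma\vdash A(v_0)$ such that $\Gamma$ is true under
$D\setminus\{v_0,\dots,v_{h-1}\}$. Then a short sequent refuted by $D$
can be reached from it in at most $w(v_0)+\dots+w(v_{h-1})$ steps from a
conclusion to a premise.
\end{lemma}
\begin{proof}
Put $D_i=D\setminus\{v_i,\dots,v_{h-1}\}$, so that
$D_0\subseteq\dots\subseteq D_h=D$. The given sequent is short and
refuted by $D_0$.

Let $\sigma$ be a short sequent that is refuted by some $D_i$ but not by
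$D$. Its context is true under $D$. So its right-hand side is true under
$D$ and false under $D_i$, and has some $v_g$ with $i\le g<h$ in its
support. If $\sigma$ is not an unfolding, then $D_i$ refutes a short
premise. If it is an unfolding, it is at $v_g$, and $D_{g+1}$ refutes its
premise with right-hand side $A(v_{g+1})$.

We can therefore go on until we reach a sequent refuted by $D$. The nodes
left behind are distinct, and each contributes to the load of one of
$v_0,\dots,v_{h-1}$. \qed
\end{proof}

\begin{lemma}\label{lem:start}
Every proper subset $D$ of $S$ refutes an unfolding of $\pi$. In
particular, $\pi$ has an unfolding at every state, and every load is
positive.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:path} to $\vdash A(s_0)$ and a shortest path from
$s_0$ to $S\setminus D$. Then apply Lemma~\ref{lem:local}(a) as long as
possible. For the second assertion take $D=S\setminus\{s\}$. \qed
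\end{proof}

\subsection{Closed sets}\label{sec:closed}

Fix a bramble $\mathcal B$ of order $k\ge1$ in $U$.

\begin{definition}[Closure and rank]
A state $s$ escapes $Z\subseteq S$ if some path inside $U\setminus Z$,
possibly of length zero, leads from $s$ to a member of $\mathcal B$ that
is disjoint from $Z$. The closure $\cl(Z)$ is the set of states of $S$
that do not escape $Z$. The set $Z$ is closed if $\cl(Z)=Z$. Its rank is
$\rk(Z)=\min\{|Y|:Z\subseteq\cl(Y)\}$.
\end{definition}

The operator $\cl$ is monotone, and $\cl(Z)$ contains $Z$ and
$S\setminus U$. If a path and a member of $\mathcal B$ witness an escape
from $Z$, then all their states escape $Z$, so they avoid $\cl(Z)$. Hence
$\cl(\cl(Z))=\cl(Z)$. It follows that rank is monotone and that
\[
\rk(Z)\le|Z|,\qquad \rk(\cl(Z))=\rk(Z),\qquad
\rk(Z\cup Z')\le\rk(Z)+\rk(Z').
\]
If $\rk(Z)<k$, then some member of $\mathcal B$ is disjoint from
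$\cl(Z)$. Indeed, a set $Y$ of fewer than $k$ states misses a member, and
all states of that member escape $Y$.

\begin{lemma}[Escape]\label{lem:escape}
If $s\notin\cl(Z)$ and $\rk(Z\cup\{s\})<k$, then some successor of $s$
lies outside $\cl(Z\cup\{s\})$.
\end{lemma}
\begin{proof}
Take a path inside $U\setminus Z$ from $s$ to a member $B$ disjoint from
$Z$, and take a member $B'$ disjoint from $Z\cup\{s\}$. As $B\cup B'$ is
strongly connected, the path extends inside $U\setminus Z$ to a state of
$B'$. The part after the last occurrence of $s$ is non-empty and
witnesses an escape from $Z\cup\{s\}$. \qed
\end{proof}

\subsection{Levels}

\begin{definition}[Level]
For a sequent $\sigma$, let $Z_\sigma$ be the union of the supports of
those formulae in its context that are false under $\cl(\emptyset)$. The
level of $\sigma$ is $\rk(Z_\sigma)$.
\end{definition}

The formulae that a context gains in one step have at most $r$ states in
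their supports altogether. So \emph{the level of a premise exceeds that
of its conclusion by at most $r$}.

For an integer $j\ge1$, let $X_j$ be the set of states of $U$ that lie in
the support of the right-hand side of some short sequent with level in
$[j,j+r)$. A level lies in at most $r$ of these intervals, whence
\begin{equation}\label{eq:bands}
\sum_{j\ge1}|X_j|\le r\,w(U).
\end{equation}

\begin{lemma}[Barrier]\label{lem:barrier}
If a short sequent of level less than $j$ is refuted by a closed set
containing $X_j$, then $|X_j|\ge k-j$.
\end{lemma}
\begin{proof}
Suppose that $|X_j|+j\le k-1$. Choose a sequent $\sigma$ with the stated
property such that none of its premises has that property, and let
$C_0\supseteq X_j$ be a closed set refuting it. Put
\[
C=\cl\big(X_j\cup(C_0\cap Z_\sigma)\big)\subseteq C_0 .
\]
A formula in the context of $\sigma$ is either true under
$\cl(\emptyset)\subseteq C$, or has its support inside $Z_\sigma$, where
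$C$ and $C_0$ agree. So $C$ also refutes $\sigma$. Moreover
$\rk(C)\le|X_j|+j-1\le k-2$.

If $\sigma$ is not an unfolding, then $C$ refutes a short premise. If it
is an unfolding at $s$, then $s\notin C$, and by Lemma~\ref{lem:escape}
the set $\cl(C\cup\{s\})$ refutes a premise $\Gamma,A(s)\vdash A(s')$. In
both cases a closed set $C'\supseteq X_j$ refutes a short premise
$\sigma'$, whose level is less than $j+r$.

Since $S$ does not refute $\sigma'$, the support of its right-hand side
contains a state outside $C'$. This state lies in $U\setminus X_j$. By
the definition of $X_j$, the level of $\sigma'$ is not in $[j,j+r)$. So
it is less than $j$, contrary to the choice of $\sigma$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:load}(a)]
We show that
\begin{equation}\label{eq:min}
|X_j|\ge\min(j,k-j)\qquad(1\le j<k).
\end{equation}
Assume $|X_j|<j$, so that $\cl(X_j)\ne S$.

If $\pi$ is conjunctive, take an unfolding refuted by $\cl(X_j)$, using
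Lemma~\ref{lem:start}. A true conjunction has only true components, so
the supports of its context lie in $\cl(X_j)$. Its level is therefore at
most $|X_j|<j$. If instead $\pi$ contains every $\vdash A(s)$, take such a
sequent with $s\notin\cl(X_j)$. It is refuted by $\cl(X_j)$ and has level
$0$.

In both cases Lemma~\ref{lem:barrier} gives $|X_j|\ge k-j$, which proves
\eqref{eq:min}. The right-hand sides of \eqref{eq:min} sum to
$\lfloor k^2/4\rfloor$, and we conclude by \eqref{eq:bands}. \qed
\end{proof}

\subsection{Cuts with disjunctions}

A true disjunction may have false components. So the sequent given by
Lemma~\ref{lem:start} may have a high level, and we need another way to
start. We pass to a part of $U$ in which small sets can be escaped along
paths of small load.

\begin{proof}[of Proposition~\ref{prop:load}(b)]
Put $W=w(U)$. Loads are positive, so $W\ge|U|\ge k$. We may assume
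$W\le k^2$. Put $\lambda=4W/k$ and $L=r(\lambda\ln W+1)$.

\medskip\noindent\emph{Step 1: passing to a subset.}
Choose $Y\subseteq U$ to maximize $w(U\cap\cl(Y))-\lambda|Y|$. The
maximum is non-negative, so $|Y|\le k/4$. Let $U'=U\setminus\cl(Y)$. The
members of $\mathcal B$ disjoint from $Y$ form a bramble $\mathcal B'$ in
$U'$, of order $k'\ge3k/4$. Every witness of an escape from $Y\cup X$ lies
in $U'$, so the closure operator of $(U',\mathcal B')$ is
$\cl'(X)=\cl(Y\cup X)$. In particular $\cl'(\emptyset)=S\setminus U'$. By
the choice of $Y$,
\begin{equation}\label{eq:expand}
w(U'\cap\cl'(X))\le\lambda|X|\qquad(X\subseteq U').
\end{equation}
From now on, escapes, levels and the sets $X_j$ refer to
$(U',\mathcal B')$. By Lemma~\ref{lem:start}, the set $\cl'(\emptyset)$
refutes an unfolding $\sigma_0$ at some $s\in U'$. Its level is $0$.

\medskip\noindent\emph{Step 2: a path of small load.}
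For $v\in U'$, let $\delta(v)$ be the least total load of the states that
precede $v$ on a path from $s$ to $v$ inside $U'$, or $\infty$ if there
is no such path. For integers $t\ge0$ put
\[
K_t=\{v:\delta(v)\le t\},\qquad
F_t=\{v\in K_t:t<\delta(v)+w(v)\},\qquad
a_t=\sum_{i\le t}|F_i|.
\]
Each $v$ belongs to at most $w(v)$ of the sets $F_i$, so
$1\le a_0\le a_t\le w(K_t)\le W$. Every successor in $U'$ of a state of
$K_t\setminus F_t$ lies in $K_t$.

Let $X\subseteq U'$ with $|X|<k'$, and suppose that
$K_t\subseteq\cl'(X)$. We claim that $K_t\subseteq\cl'(F_t)$. Otherwise
some state of $K_t$ escapes $F_t$. The witnessing path cannot leave
$K_t\setminus F_t$, and neither can the member $B$ that it reaches. Let
$B'$ be a member disjoint from $\cl'(X)$, and hence from $K_t$. Since
$B\cup B'$ is strongly connected, some transition leads from $B$ to $B'$.
Its target lies in $K_t$, a contradiction.

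The claim and \eqref{eq:expand} give $a_t\le\lambda|F_t|$. For $t\ge1$
this means $a_{t-1}\le(1-1/\lambda)a_t$. The same holds for all smaller
indices, so $e^{t/\lambda}\le a_t\le W$ and $t\le\lambda\ln W$. We have
shown that, whenever $|X|<k'$, some state $v\notin\cl'(X)$ has
$\delta(v)\le\lambda\ln W+1$.

\medskip\noindent\emph{Step 3: counting.}
For such an $X$, take $v\notin\cl'(X)$ with $\delta(v)$ minimal, and a
path that realizes $\delta(v)$. Its states are distinct, and only the
last lies outside $\cl'(X)$. The path avoids $\cl'(\emptyset)$, under
which the context of $\sigma_0$ is true. So Lemma~\ref{lem:path} applies
to $\sigma_0$ with $D=\cl'(X)$. It yields a short sequent of level at
most $L$ that is refuted by $\cl'(X)$.

Hence $|X_j|\ge k'-j$ for every $j>L$. This is trivial if $|X_j|\ge k'$,
and otherwise follows from Lemma~\ref{lem:barrier} on taking $X=X_j$.

If $L<k/4$, then $k>4$ and $p=k'-\lfloor L\rfloor$ exceeds $k/2$. By
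\eqref{eq:bands},
\[
rW\ge p(p-1)/2\ge p^2/4\ge k^2/16 .
\]
If $L\ge k/4$, then $k\le W\le k^2$ gives
\[
k^2\le4kL\le4rW(4\ln W+1)\le32\,rW(1+\ln k).
\]
The bound holds in both cases. \qed
\end{proof}

\section{Upper bounds}\label{sec:upper}

In this section $R(s)=AR_{x,y}(\phi_1,\phi_2)(s)$ is closed, and the side
premises $\vdash\phi_2[u]$ of \ARone{} are taken as given. A \emph{block}
is a non-empty set $B$ of at most $r$ states, and $R_B$ is the
conjunction of the formulae $R(v)$, $v\in B$. All our cut formulae have
this form, so the proofs we build are conjunctive and have breadth $r$.

We use three operations.
\begin{itemize}
\item \emph{Packing} derives $\Gamma\vdash R_B$ from the sequents
$\Gamma\vdash R(v)$, $v\in B$, by $|B|-1$ uses of $\wedge$\textsf{-R}.
\item \emph{Unpacking} does the converse in $O(|B|)$ inferences. Indeed,
$\Gamma\vdash\theta_i$ follows from $\Gamma\vdash\theta_1\wedge\theta_2$
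by \textsf{ax}, $\wedge$\textsf{-L} and \textsf{cut}.
\item \emph{Projecting} derives a single $\Gamma\vdash R(v)$ from
$\Gamma\vdash R_B$, by weakening $R_B\vdash R(v)$ and cutting. The
sequents $R_B\vdash R(v)$ are derived once and shared. They come from
unpacking the axiom $R_B\vdash R_B$.
\end{itemize}

\begin{lemma}[Elimination]\label{lem:elim}
Let $T\subseteq S$ be partitioned into blocks $T_1,\dots,T_p$. From the
sequents
\[
\Gamma,R_{T_1},\dots,R_{T_p}\vdash R(v)\qquad(v\in\Next(T)),
\]
all the sequents $\Gamma\vdash R(u)$, $u\in T$, can be derived in
$O(m(T)+p\,|\Next(T)|/r)$ inferences.
\end{lemma}
\begin{proof}
Split $\Next(T)$ into $q=\lceil|\Next(T)|/r\rceil$ blocks
$N_1,\dots,N_q$. Put $\Gamma_i=\Gamma,R_{T_1},\dots,R_{T_i}$, and call
the $q$ sequents $\Gamma_i\vdash R_{N_j}$ the \emph{rows of stage $i$}.
Packing gives the rows of stage $p$.

From the rows of stage $i\ge1$, projections give
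$\Gamma_{i-1},R_{T_i}\vdash R(v)$ for all $v\in\Next(T_i)$. These are the
hypotheses of the lemma for the single block $T_i$ and the context
$\Gamma_{i-1}$. Assume for the moment that this one-block case takes
$O(m(T_i))$ inferences. Pack its conclusions into
$\Gamma_{i-1}\vdash R_{T_i}$. Then $q$ cuts give the rows of stage $i-1$.

At stage $0$, unpack the rows to get $\Gamma\vdash R(v)$ for all
$v\in\Next(T)$. Each $\Gamma\vdash R(u)$, $u\in T$, follows by weakenings
and \ARone. The total is $O(m(T)+pq)$. This is the stated bound, because
$p\le m(T)$.

It remains to treat one block $B$ and a context $\Lambda$. If $|B|=1$,
one use of \ARone{} suffices. So the lemma is already proved for
partitions into singletons. For a general block, put
$\Lambda'=\Lambda\cup\{R(u):u\in B\}$. Axioms and packing give
$\Lambda'\vdash R_B$. A weakening and a cut then turn each hypothesis
$\Lambda,R_B\vdash R(v)$ into $\Lambda'\vdash R(v)$. Now apply the lemma
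to the partition of $B$ into singletons. Since $|B|\le r$, the cost is
$O(m(B))$. \qed
\end{proof}

For $U\subseteq S$, let $c(U)$ be the least number such that, for every
context $\Gamma$, all the sequents $\Gamma\vdash R(u)$, $u\in U$, can be
derived in at most $c(U)$ inferences from the sequents
$\Gamma\vdash R(v)$, $v\in\Next(U)\setminus U$. Only cut formulae of the
form $R_B$ are allowed. Thus $c(\emptyset)=0$.

\begin{lemma}[Separation]\label{lem:rec}
Let $T\subseteq U$, and let $U_1,U_2,\ldots$ be the strong components of
$U\setminus T$. Then
\[
c(U)\le2\sum_i c(U_i)+O\big(m(U)+|T|\,|\Next(T)|/r^2\big).
\]
\end{lemma}
\begin{proof}
Treating the components in reverse topological order shows that
$c(U\setminus T)\le\sum_ic(U_i)$. Split $T$ into $p=\lceil|T|/r\rceil$
blocks, and put $\Gamma'=\Gamma,R_{T_1},\dots,R_{T_p}$.

Derive $\Gamma'\vdash R(v)$ for $v\in T$ by unpacking axioms, and for
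$v\in\Next(U)\setminus U$ by weakening. Derive it next for all
$v\in U\setminus T$, at cost $c(U\setminus T)$. This covers $\Next(T)$,
so Lemma~\ref{lem:elim} gives $\Gamma\vdash R(u)$ for all $u\in T$.
Finally, treat $U\setminus T$ a second time, now in the context $\Gamma$.
\qed
\end{proof}

\begin{proposition}\label{prop:upper}
For every $U\subseteq S$ we have $c(U)=O(m+n^2/r^2)$. Moreover,
\[
c(S)\le\Delta\,2^{O(\sqrt{\log n})}\,(n+Q/r^2).
\]
\end{proposition}
\begin{proof}
The first bound is Lemma~\ref{lem:rec} with $T=U$.

For the second, let $t=\lceil\sqrt{\log_2n}\,\rceil$. Given $U$, we build
$T\subseteq U$ in $t$ rounds. In each round, apply Remark~\ref{rem:sep}
to every remaining strong component with more than $|U|/2^t$ states, and
move the removed states to $T$. After round $g$, all components have at
most $|U|/2^g$ states. Each round treats fewer than $2^t$ disjoint sets.
By the Cauchy--Schwarz inequality, it removes at most $\sqrt{2^tQ(U)}$
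states. Hence $|T|^2\le t^22^tQ(U)$, and Lemma~\ref{lem:rec} gives
\[
c(U)\le2\sum_ic(U_i)+O\big(\Delta|U|+\Delta\,t^22^tQ(U)/r^2\big),
\qquad|U_i|\le|U|/2^t .
\]
Expand this recurrence from $S$. Its depth is at most
$(\log_2n)/t\le t$. The sets at any one depth are disjoint, so their
sizes sum to at most $n$ and their values $Q(U)$ sum to at most $Q$.
Depth $i$ is counted $2^i$ times. The total is
$O(2^t\Delta(n+t^22^tQ/r^2))$. \qed
\end{proof}

\section{The size of certificates}\label{sec:size}

\subsection{Main theorems}

The \emph{parameters} of a modal subformula are the variables that occur
free in one of its bodies and are not bound there by its modality. For
instance, the inner modality of $AG_x(AF_y(D(x,y))(x))(s_0)$ has the
parameter $x$. Formulae of \CTL{} have no parameters.

For $d\ge0$ and a predicate $P$ of arity $d+1$, define
\begin{align*}
\psi_d&=AG_z\big(AG_y(P(x_1,\dots,x_d,y))(z)\big)(s_0),\\
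\Phi_d&=AG_{x_1}\big(\cdots AG_{x_d}(\psi_d)(s_0)\cdots\big)(s_0).
\end{align*}
Each modal subformula of $\Phi_d$ has at most $d$ parameters, and
$\Phi_0$ is the \CTL{} formula $AG\,AG\,P$.

\begin{theorem}[Worst case]\label{thm:worst}
Let $d\ge0$ and $r\ge1$.
\begin{enumerate}
\item[(a)] Let $\phi$ be closed and valid in $\mathcal M$, with at most
$d$ parameters in each modal subformula. Then $\vdash\phi$ has a
conjunctive proof of breadth $r$ and size
$O(|\phi|\,n^d(m+n^2/r^2))$.
\item[(b)] For every sufficiently large even $n$, there is an $n$-state
model of out-degree $3$, independent of $r$, in which $\Phi_d$ is valid
and every proof of $\vdash\Phi_d$ of breadth $r$ has size
$\Omega(n^d(n+n^2/r^2))$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We derive all valid closed instances of all subformulae, from the
inside out, and finally discard the unused sequents. A non-modal
subformula has at most $d+1$ free variables, and each valid instance
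costs one inference. For a modal subformula, fix one of the at most $n^d$
values of its parameters, and consider the states at which it is valid.
\begin{itemize}
\item For $AX$ and $EX$, one inference per state suffices.
\item The same holds for $AF$ and $EU$, if the states are ordered by the
least height of a witnessing tree or path.
\item For $EG$, choose for each valid state a valid successor. On each
cycle of this function, prove the formula at one state by going round
once and merging. Every other state follows from its chosen successor by
\textsf{weak} and \EGR. The cost is $O(n)$.
\item For $AR$, use \ARtwo{} wherever both bodies hold. The other valid
states form a set $U$ on which the second body holds, and all states of
$\Next(U)\setminus U$ have just been treated. By
Proposition~\ref{prop:upper}, the cost is $O(m+n^2/r^2)$.
\end{itemize}

(b) There is a constant $\eta>0$ such that, for all large even $n$, some
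cubic graph on $n$ vertices has at least $\eta|K|$ edges leaving each set
$K$ of at most $n/2$ vertices \cite{Bollobas}. Direct its edges both
ways, and let $P$ hold of all tuples.

Put $k=b(S)$. By Remark~\ref{rem:sep}, removing at most $k$ states leaves
components of size at most $n/2$. If $k<n/4$, some union of these
components has between $n/4$ and $n/2$ states. All edges leaving this
union end in removed states, so $3k\ge\eta n/4$. Hence $k=\Omega(n)$.

Let $\pi$ be a proof of $\vdash\Phi_d$ of breadth $r$. Whenever $\pi$
contains $\vdash AG_x(\chi)(s_0)$, Lemma~\ref{lem:start} provides an
unfolding at every state $s$, and with it the side premise
$\vdash\chi[s]$. Applying this to $d+1$ successive modalities, we see
that $\pi$ contains $\vdash A_{\bar a}(s)$ for all $\bar a\in S^d$ and
$s\in S$, where $A_{\bar a}(s)=AG_y(P(\bar a,y))(s)$. These formulae are
distinct, so $|\pi|\ge n^{d+1}$.

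Let $w_{\bar a}$ be the load defined from $A_{\bar a}$. By
Proposition~\ref{prop:load}(a),
$r\,w_{\bar a}(S)\ge\lfloor k^2/4\rfloor$ for each $\bar a$. The
right-hand side of a short sequent has at most $r$ components in all, so
$\sum_{\bar a}w_{\bar a}(S)\le r|\pi|$. Thus
$|\pi|\ge n^d\lfloor k^2/4\rfloor/r^2$. \qed
\end{proof}

\begin{theorem}[Every model]\label{thm:every}
Let all states of $\mathcal M$ be reachable from $s_0$ and satisfy $P$.
The least size $\mathrm{size}_r$ of a proof of
$\vdash AG_x(P(x))(s_0)$ of breadth $r$ satisfies
\[
\max\Big(n,\ \frac{Q}{32\,r^2(1+\ln n)}\Big)\ \le\ \mathrm{size}_r\ \le\
\Delta\,2^{O(\sqrt{\log n})}\Big(n+\frac{Q}{r^2}\Big).
\]
The upper bound is achieved by a conjunctive proof. Every conjunctive
proof of breadth $r$ has size at least $Q/(5r^2)$.
\end{theorem}
\begin{proof}
The upper bound follows from Proposition~\ref{prop:upper}, with the $n$
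axioms $\vdash P(s)$ as side premises.

Let $\pi$ be any proof of breadth $r$. Lemma~\ref{lem:start} gives
$|\pi|\ge n$. Take disjoint sets $U_i$ that realize $Q$. Summing
Proposition~\ref{prop:load}(b) over them and using \eqref{eq:load} gives
$Q\le32r^2(1+\ln n)|\pi|$. If $\pi$ is conjunctive, sum part~(a) instead.
As $k^2\le4\lfloor k^2/4\rfloor+1$ and there are at most $n$ sets, we get
$Q\le4r^2|\pi|+n\le5r^2|\pi|$. \qed
\end{proof}

\begin{example}\label{ex:grid}
Let a vehicle, such as the one in \cite[Example~1]{JLDJ}, move in four
directions on a square map of $n$ cells. A planar graph on $p$ vertices
has treewidth $O(\sqrt p)$, by the planar separator theorem \cite{LT}.
So $b(U)^2=O(|U|)$ for all $U$, and $Q=O(n)$. True atomic invariants of
this model therefore have proofs of breadth $1$ and size $n^{1+o(1)}$.
\end{example}

\begin{remark}
The prover of \cite{JLDJ} prints every context in full. Take a
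conjunctive proof of breadth $1$ of an invariant at $s_0$, and put
$k=b(S)$. By \eqref{eq:min}, it has at least $\min(j,k-j)$ sequents of
level $j$, and each has at least $j$ hypotheses. Its contexts thus
contain at least $\frac k2\lfloor k^2/4\rfloor$ formulae in total. On
expanders this is $\Omega(n^3)$, which Example~\ref{ex:gauss} matches.
\end{remark}

\subsection{Relations with other techniques}

\subsubsection{Gaussian elimination}
Example~\ref{ex:gauss} is Gaussian elimination, in the form that Beki\'c
\cite{Bekic} gave it for simultaneous fixed points. The constructions of
Section~\ref{sec:upper} adapt block elimination and nested dissection
\cite{LRT} to proofs. Lipton, Rose and Tarjan \cite{LRT} also show that
graphs without good separators have large fill-in under every
elimination order. That result does not bound \SCTLp{} proofs, which may
use many orders at once, discard hypotheses, and prove the formula at one
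state in many contexts. Lemma~\ref{lem:barrier} allows for all of this.

\subsubsection{Games and complexity measures}
Our adversary resembles the robber in the games for treewidth \cite{ST}
and entanglement \cite{BG}. Following a slowly changing measure along a
proof is a standard method for resolution \cite{BW}. Step~2 in the proof
of Proposition~\ref{prop:load}(b) is a ball-growing argument in the style
of Leighton and Rao \cite{LR}.

\subsubsection{Representations without sharing}
Carter, Ferrante and Thomborson \cite{CFT} prove that a reducible flow
graph equivalent to the complete graph on $n$ nodes has at least
$2^{n-1}$ nodes. This is the closest precedent for
Theorem~\ref{thm:tree} below, which applies to every graph and to
arbitrary cut formulae. Gruber and Holzer \cite{GH} use digraph
connectivity to bound the length of regular expressions from below.

\subsubsection{Inductive invariants}
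Other certificate formats present an invariant as a whole and check that
it is closed under transitions \cite{Namjoshi,HM}. For an explicit model
this takes linear size. Lemma~\ref{lem:elim} derives such a simultaneous
rule from the one-state rule \ARone. Theorem~\ref{thm:worst} shows that,
for bounded out-degree, its worst-case cost is optimal at every breadth.

\section{\SCTLp{} without sharing}\label{sec:tree}

\begin{theorem}[Tree-like proofs]\label{thm:tree}
Let all states be reachable from $s_0$, and let $k=b(S)$. Every tree-like
\SCTLp{} proof of $\vdash AG_x(\chi)(s_0)$, of any breadth, has size at
least $2^{k-2}$.
\end{theorem}
\begin{proof}
We use the notation of Section~\ref{sec:lower}, with a bramble of order
$k$ in $U=S$, and write $Z+u$ for $Z\cup\{u\}$. A \emph{$C$-tree} is a
finite tree of inferences that may have additional leaves of the form
$\Gamma\vdash A(z)$ with $z\in C$. These leaves do not count as
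unfoldings, and no superset of $C$ refutes them. By
Lemma~\ref{lem:local}(a), which concerns single inferences, a superset of
$C$ that refutes a node of a $C$-tree also refutes an unfolding in the
subtree of that node.

\medskip\noindent\emph{Claim.}
Let $C$ be closed, and let $T$ be a $C$-tree whose root is an unfolding
at $u$ refuted by $C$. If $C\subseteq\cl(Y+u)$, then $T$ has at least
$2^{k-2-|Y|}$ unfoldings.

\medskip
We argue by induction on the size of $T$, and may assume $|Y|+2<k$. By
Lemma~\ref{lem:escape}, the set $C'=\cl(C+u)$ refutes a premise of the
root. So it refutes an unfolding at some $u'\notin C'$, which is the root
of a proper subtree $T'$. This subtree is a $C'$-tree, and
$C'\subseteq\cl(Y+u)$.
\begin{itemize}
\item If $u\in\cl(Y+u')$, then $C'\subseteq\cl(Y+u')$. The induction
hypothesis for $T'$, $C'$ and the same $Y$ gives the claim.

\item If $u\notin\cl(Y+u')$, then by Lemma~\ref{lem:escape} a successor
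of $u$ lies outside $\cl(Y+u+u')$. This set contains $C''=\cl(C+u')$, so
the successor escapes $C+u'$. Since $u\notin C+u'$, the state $u$ escapes
$C+u'$ too. Thus $C''$ refutes the root of $T$.

Replace $T'$ in $T$ by an additional leaf, to obtain a smaller
$C''$-tree $T''$. The induction hypothesis applies to $T'$ with $C'$ and
$Y+u$, and to $T''$ with $C''$ and $Y+u'$. Each tree has at least
$2^{k-3-|Y|}$ unfoldings, and they have none in common.
\end{itemize}
This proves the claim. As all states are reachable,
$s_0\notin\cl(\emptyset)$. So $\cl(\emptyset)$ refutes the root of the
proof, and hence an unfolding. Apply the claim to the subtree of that
unfolding, with $C=\cl(\emptyset)$ and $Y=\emptyset$. \qed
\end{proof}

In Example~\ref{ex:grid}, the unions of one row and one column form a
bramble of order $\sqrt n$. Tree-like proofs there have size at least
$2^{\sqrt n-2}$, although shared proofs of size $n^{1+o(1)}$ exist.

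\section{Conclusion and future work}

With cut and sharing, the co-inductive rules of \SCTL{} give certificates
of worst-case size $\Theta(n+n^2/r^2)$, for fixed \CTL{} formulae and
bounded out-degree. To guarantee linear size, a prover must either use
lemmas that combine $\Omega(\sqrt n)$ modal formulae, or use rules beyond
those of \SCTLp{}, such as simultaneous co-induction.

The bounds of Theorem~\ref{thm:every} differ by a factor
$\Delta\,2^{O(\sqrt{\log n})}$. We do not know whether this can be made
polylogarithmic for bounded out-degree, nor which parameter governs
models of large out-degree. We also leave open whether the logarithm in
Proposition~\ref{prop:load}(b) can be removed. Our lower bounds do not
cover left rules for the modalities or lemmas with free variables.

\appendix
\section{Soundness of \SCTLp{}}\label{app:sound}

The rule \ARone{} is not sound if a context is read as a list of
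assumptions about $\mathcal M$. We therefore use a different reading.

A \emph{world} is a set $H$ of closed modal formulae that contains all
those valid in $\mathcal M$ and satisfies the following conditions, for
all families $R(\cdot)$ and $E(\cdot)$ as in Figure~\ref{fig:rules} and
all $V\subseteq S$.
\begin{enumerate}
\item[(i)] Suppose that for each $u\in V$, either $R(u)\in H$, or
$\mathcal M\models\phi_2[u]$ and $\Next(u)\subseteq V$. Then $R(u)\in H$
for all $u\in V$.
\item[(ii)] Suppose that for each $u\in V$, either $E(u)\in H$, or
$\mathcal M\models\phi[u]$ and $\Next(u)$ meets $V$. Then $E(u)\in H$ for
all $u\in V$.
\end{enumerate}
In a world, modal formulae are evaluated by membership, literals and
constants as in $\mathcal M$, and $\wedge$ and $\vee$ as usual. A sequent
\emph{holds} if every world that makes its context true also makes its
right-hand side true.

Since $AR$ and $EG$ are greatest fixed points, the valid modal formulae
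form a world. It is the least one, and truth in it is validity in
$\mathcal M$. By monotonicity, $\vdash\psi$ holds if and only if
$\mathcal M\models\psi$. It remains to check that the conclusion of each
rule holds when its premises do.

\begin{itemize}
\item The added rules and the merge rules are sound in each world
separately.

\item The rules of \SCTL{} with empty contexts preserve validity. The
premises of \ARtwo{} make the right-hand side of its conclusion valid.

\item Consider \ARone{} at $s$, and a world $H$ that makes $\Gamma$ true.
Let $V$ be the largest set such that each $u\in V$ satisfies one of the
following: $u=s$; or $R(u)\in H$; or $\mathcal M\models\phi_2[u]$ and
$\Next(u)\subseteq V$. It exists because such sets are closed under
union. It contains $s$ and every $u$ with $R(u)\in H$.

Put $H'=H\cup\{R(u):u\in V\}$. If $V'$ satisfies the hypothesis of (i)
for $H'$ and this family $R$, then $V\cup V'$ has the defining property
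of $V$, so $V'\subseteq V$. No other family is affected. Hence $H'$ is a
world.

This world makes $\Gamma,R(s)$ true. The premises then give
$\Next(s)\subseteq V$ and $\mathcal M\models\phi_2[s]$. So $V$ satisfies
the hypothesis of (i) for $H$, and $R(s)\in H$.

\item For \EGR, repeat this argument with $E$, $\phi$ and (ii) in place
of $R$, $\phi_2$ and (i), and with ``$\Next(u)$ meets $V$'' in place of
``$\Next(u)\subseteq V$''.
\end{itemize}
Thus every derivable sequent holds, which proves the soundness part of
Theorem~\ref{thm:sound}. \qed

\end{document}
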